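\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent\textsl{Proof: }}{\hfill$\blacksquare$\par\medskip}

\newcommand{\Id}{\mathit{Id}}
\newcommand{\Ids}{\mathit{Ids}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\last}{\mathit{last}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\gain}{\mathit{gain}}
\newcommand{\srv}{\mathit{srv}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\comm}[2]{\mbox{\copyright}_{#1}[#2]}
\newcommand{\gf}[2]{@_{#1}[#2]}
\newcommand{\sat}{\Vdash}

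\begin{document}

\title{\sc Small B\"uchi automata for distributed temporal logic with global invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramos translated the anchored version of the distributed temporal logic DTL,
which evaluates a specification only at the initial global state, into
distributed B\"uchi automata. We extend the translation to DTL with until,
since and a freely nested operator $\Box$ that ranges over all later global
states. This covers the floating semantics. A conjunction of $k$ invariant
clauses multiplies the number of states of each agent by at most $3^k$,
whatever the number $n$ of agents. For one clause with one proposition per
agent, the resulting global automaton has exactly the minimum number of states.
For nested formulas in clausal form, each occurrence of $\Box$ costs a factor
polynomial in $n$, and a factor $n^{\Omega(1)}$ can be necessary with just two
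occurrences. Satisfiability and model checking of clausal formulas are
PSPACE-complete, with $n$ part of the input. For arbitrary formulas the automata
are doubly exponential, which is unavoidable even for two agents.
\end{abstract}

\section{Introduction}

The logic DTL of Ehrich and Caleiro~\cite{EC} describes sequential agents that
synchronize on shared events. A local formula is read along the life of one
agent. A global formula is a Boolean combination of local ones, and is read at a
global state, that is, at a consistent cut of the execution. Under the
\emph{floating} semantics~\cite{BCRV}, a specification must hold at every global
state, and this is how one states an invariant such as mutual exclusion. Under
the \emph{anchored} semantics, it need only hold at the initial state.

Ramos~\cite[Theorems~3.3 and~3.4]{Ramos} associated with each anchored formula,
built with the local operators next and always, a distributed B\"uchi automaton
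for its models. He noted that anchoring gives up global reasoning, and left
until and the past operators for later work. An automata-theoretic model-checking
algorithm for DTL was subsequently given in~\cite{DRSV}. Local temporal logics
over partial orders are by now well understood~\cite{Thi,GK}, and adding until
and since is routine. Global states are the real obstacle. No agent observes
them, and a linearization of an execution passes through only some of them.

The closest work on this obstacle concerns Mazurkiewicz traces. Alur, McMillan
and Peled~\cite{AMP} gave an EXPSPACE decision procedure for a logic with a
global eventuality operator and its dual. Walukiewicz~\cite{Wal} proved
EXPSPACE-hardness for a global logic without until, and showed that a global
until makes the problem non-elementary. Automata and monitors for properties of
global states also appear in~\cite{GKMP,OPPG}. These devices are sequential. The
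theorems of Zielonka~\cite{Zie} and of Gastin and Petit~\cite{GP} guarantee that
equivalent distributed automata exist, so the question is how large they must be.
As we shall see, an agent that stores a state of a sequential automaton needs
about $3^n/\sqrt n$ states to check one clause over $n$ agents. Three states are
in fact enough.

In this paper, we extend the translation of~\cite{Ramos} to DTL with until,
since and a global always operator $\Box$, and we determine the cost of $\Box$.
Let $\ell_i$ be the number of non-Boolean local subformulas of agent $i$,
propositions included. An anchored formula needs at most $2^{\ell_i}$ states for
that agent.
\begin{itemize}
\item If $k$ invariant clauses $\Box\bigvee_i\gf{i}{\varphi_i}$ are added as
conjuncts, then $2^{\ell_i}3^k$ states suffice (Theorem~\ref{thm:inv}). For one
clause with one proposition per agent, our global automaton is of exactly
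minimum size, even among sequential automata. For $k$ such clauses, it is
optimal up to a constant factor in the exponent (Theorem~\ref{thm:exact}).
\item If $\Box$ is nested and negated at will, but applied only to clauses, then
each occurrence costs a factor $n^{O(1)}$ (Theorem~\ref{thm:main}). A formula
with two occurrences and $\ell_i=2$ requires $n^{\Omega(1)}$ states for some
agent (Theorem~\ref{thm:nested}). Satisfiability and model checking of these
\emph{clausal} formulas are PSPACE-complete (Corollary~\ref{cor:pspace}).
\item Every formula has a clausal equivalent, and hence an automaton of doubly
exponential size (Corollary~\ref{cor:all}). This cannot be avoided, even for two
agents and a single $\Box$ (Theorem~\ref{thm:double}).
\end{itemize}

Several ingredients come from earlier work. The clausal normal form, and the use
of closure under union to handle nesting, are ideas from~\cite{AMP}. Our forcing
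graph is the graph behind zigzag paths~\cite{NX} and computation
slicing~\cite{MG}. Our weights are place invariants, as in the theory of marked
graphs~\cite{CHEP}. Certifying reachability by a single path, and the fooling set
in Theorem~\ref{thm:exact}(1), are adapted from the work of Kapoutsis on two-way
automata~\cite{Kap}. Theorem~\ref{thm:nested} uses the Hamiltonian cycle problem
of Raz and Spieker~\cite{RS}, with a cut-and-paste argument in the spirit
of~\cite{GS}. The contribution here is the distributed constructions and the
bounds on their size, which to our knowledge are new.

Section~\ref{sec:dtl} defines the logic and shows how $\Box$ acts on sets of
local states. Section~\ref{sec:dba} builds the automata and proves them correct.
Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:conc} lists
the remaining gaps.

\section{The Distributed Temporal Logic DTL$_\Box$}\label{sec:dtl}

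We keep the interpretation structures of~\cite{Ramos} and enlarge both the local
and the global language.

\subsection{Syntax}

A \emph{signature} consists of a set of agents $\Id=\{1,\dots,n\}$ and pairwise
disjoint finite sets $\Prop_i$ of propositions. The local languages and the
global language are
\begin{align*}
\LL_i&::=\Prop_i\mid\bot\mid\neg\LL_i\mid\LL_i\vee\LL_i\mid\LL_i\until\LL_i\mid
\LL_i\since\LL_i\mid\comm{j}{\LL_j},\\
\LL&::=\gf{i}{\LL_i}\mid\neg\LL\mid\LL\vee\LL\mid\Box\LL .
\end{align*}
Until and since are strict. Besides the usual Boolean abbreviations, we put
$\mathsf X\varphi=\bot\until\varphi$, $\mathsf Y\varphi=\bot\since\varphi$ and
$\mathsf G\varphi=\varphi\wedge\neg(\top\until\neg\varphi)$. In the length
$|\alpha|$, equal local subformulas are counted once. A global formula is
\emph{anchored} if it does not contain $\Box$. The logic of~\cite{Ramos} is the
anchored fragment with $\mathsf X$ and $\mathsf G$ as its only temporal operators.

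A local formula is \emph{basic} if it is a proposition or its main operator is
$\until$, $\since$ or $\mbox{\copyright}_j$. We write $\ell_i=\ell_i(\alpha)$ for
the number of distinct basic subformulas of $\alpha$ that belong to agent $i$,
including those inside communication formulas.

A \emph{box} is, inductively, a formula $\Box(\delta_1\vee\dots\vee\delta_r)$ in
which each disjunct is a formula $\gf{i}{\varphi}$, a box, or a negated box. A
formula is \emph{clausal} if it is a Boolean combination of boxes and formulas
$\gf{i}{\varphi}$. For clausal $\alpha$, let
$$
g(\alpha)=\sum_\beta\bigl(1+\text{the number of negated boxes among the disjuncts of }\beta\bigr),
$$
where $\beta$ ranges over the distinct boxes in $\alpha$. This is at most twice
the number of occurrences of $\Box$.

\subsection{Semantics}

An \emph{interpretation structure} $\mu$ gives each agent $i$ a set $\Ev_i$ of
events, with an order $\le_i$ of type $\omega$. The reflexive and transitive
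closure $\le$ of the union of these orders must be a partial order on
$\Ev=\bigcup_i\Ev_i$. The \emph{participants} of an event $e$ form the set
$\Ids(e)=\{i\mid e\in\Ev_i\}$. Each event has finitely many predecessors, since a
causal chain can be shortened until it uses each agent at most once.

The set $\Xi_i$ of \emph{local states} of $i$ consists of the finite initial
segments of $\Ev_i$. The structure assigns to each $x\in\Xi_i$ a valuation
$\vartheta_i(x)\subseteq\Prop_i$. If $x\neq\emptyset$, its greatest event is
$\last(x)$. For $e\in\Ev_i$, we write $e_i^-$ and $e_i^+$ for the local states
just before and just after $e$, and say that $e$ \emph{leaves} $e_i^-$. Every
local state is left by exactly one event. A \emph{global state} is a finite
down-closed set $\xi\subseteq\Ev$, and $\xi|_i=\xi\cap\Ev_i$.

Boolean connectives have their usual meaning. For $x\in\Xi_i$, with $y,y'$
ranging over $\Xi_i$, and for a global state $\xi$:
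\begin{itemize}
\item $x\sat_i p$ if $p\in\vartheta_i(x)$;
\item $x\sat_i\varphi\until\psi$ if some $y\supsetneq x$ satisfies $\psi$ and all
$y'$ strictly between $x$ and $y$ satisfy $\varphi$;
\item $x\sat_i\varphi\since\psi$ if some $y\subsetneq x$ satisfies $\psi$ and all
$y'$ strictly between $y$ and $x$ satisfy $\varphi$;
\item $x\sat_i\comm{j}{\varphi}$ if $x\neq\emptyset$, $e=\last(x)\in\Ev_j$ and
$e_j^+\sat_j\varphi$;
\item $\xi\sat\gf{i}{\varphi}$ if $\xi|_i\sat_i\varphi$;
\item $\xi\sat\Box\alpha$ if $\xi'\sat\alpha$ for every global state
$\xi'\supseteq\xi$.
\end{itemize}
We call $\mu$ a \emph{model} of $\alpha$ if $\emptyset\sat\alpha$. The models of
$\alpha$ under the floating semantics are thus the models of $\Box\alpha$.

\begin{lemma}\label{lem:clausal}
Every global formula $\alpha$ is equivalent to a clausal formula $\alpha'$ with
no new basic subformulas and with $g(\alpha')\le 2^{O(|\alpha|)}$.
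\end{lemma}
\begin{proof}
Let $m(\gamma)$ be the number of nodes in the syntax tree of $\gamma$, with each
$\gf{i}{\varphi}$ as a leaf. We show by induction that $\Box\gamma$ is equivalent
to a conjunction of fewer than $2^{m(\Box\gamma)}$ boxes. The formula $\gamma$ is
a Boolean combination of $d$ leaves and of formulas $\Box\gamma_l$, each
equivalent to a conjunction of $K_l<2^{m(\Box\gamma_l)}$ boxes. Write $\gamma$ in
conjunctive normal form over these atoms, with one clause for each falsifying
assignment. Replace $\neg\gf{i}{\varphi}$ by $\gf{i}{\neg\varphi}$, and
$\neg\Box\gamma_l$ by a disjunction of negated boxes. Distribute each clause over
the conjunctions that replace its positive literals $\Box\gamma_l$, and write an
empty clause as $\gf{1}{\bot}$. This gives at most
$2^d\prod_l(1+K_l)\le2^{m(\gamma)}$ clauses, and $\Box$ distributes over their
conjunction. In all, at most $|\alpha|2^{|\alpha|}$ distinct boxes are created,
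and the same number bounds the distinct negated disjuncts of each.
\end{proof}

A \emph{marking} of $\mu$ is a family $P$ of sets $P_i\subseteq\Xi_i$. A global
state $\xi$ \emph{hits} $P$ if $\xi|_i\in P_i$ for some $i$, and otherwise it is
\emph{clear} (for $P$). The union of two clear states is clear, because each of
its local states is a local state of one of the two. We say that $P$
\emph{represents} a global formula if the formula holds exactly at the states
that hit $P$. Each $\gf{i}{\varphi}$ is represented by the local states of $i$
that satisfy $\varphi$. A disjunction is represented by the componentwise union
of markings for its disjuncts.

A marking is \emph{persistent} if each $P_i$ is upward closed in $\Xi_i$. For any
$P$, we define a persistent marking $P^*$ by
$$
P_i^*=\{x\in\Xi_i\mid\text{no clear state includes }x\}.
$$
The next lemma implies that every box is represented by a persistent marking.

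\begin{lemma}\label{lem:box}
Let $\beta=\Box(\delta\vee\neg\beta_1\vee\dots\vee\neg\beta_r)$, with $r\ge0$.
Suppose that $P$ represents $\delta$ and that a persistent marking $R^l$
represents $\beta_l$, for each $l$. If for every $l$ there is an agent $i$ with
$R^l_i\setminus P_i^*\neq\emptyset$, then $P^*$ represents $\beta$. Otherwise
$\beta$ holds everywhere, and is represented by $\{\Xi_i\}_{i\in\Id}$.
\end{lemma}
\begin{proof}
The formula $\beta$ fails at $\xi$ iff some clear $\xi'\supseteq\xi$ hits all the
$R^l$. By persistence, some clear state hits $R^l$ iff
$R^l_i\setminus P^*_i\neq\emptyset$ for some $i$. This proves the second case.

In the first case, choose clear states $\zeta_l$ hitting $R^l$. For any clear
$\xi'$, the state $\xi'\cup\zeta_1\cup\dots\cup\zeta_r$ is clear and hits all the
$R^l$. So $\beta$ fails at $\xi$ iff some clear state includes $\xi$. By closure
under union, this holds iff every $\xi|_i$ is included in a clear state, that is,
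iff $\xi$ does not hit $P^*$.
\end{proof}

\section{Distributed B\"uchi Automata}\label{sec:dba}

We first fix the automaton model and treat the local formulas. We then deal with
invariants, and finally with nested boxes.

A \emph{letter} $a$ consists of a non-empty set $\Ids(a)\subseteq\Id$ and a
valuation $a_i\subseteq\Prop_i$ for each $i\in\Ids(a)$. As in~\cite{Ramos}, the
letter of an event $e$ lists its participants and the valuations
$\vartheta_i(e_i^-)$ of the states that it leaves. An infinite word is
\emph{fair} if every agent takes part in infinitely many of its letters. A fair
word $w$ determines a structure $\mu^w$, whose events are the positions of $w$
and carry the letters of $w$. By linearizing, every structure is isomorphic to
some $\mu^w$. We write $L(\alpha)$ for the set of fair words $w$ such that
$\mu^w$ is a model of $\alpha$.

A \emph{distributed nondeterministic B\"uchi automaton} (DNBA) $\cD$ has:
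\begin{itemize}
\item a finite set of states $Q_i$ for each agent $i$;
\item a transition relation $\Delta_a$ on $\prod_{i\in\Ids(a)}Q_i$ for each
letter $a$;
\item a set $Q_0\subseteq\prod_{i\in\Id}Q_i$ of initial tuples;
\item a family $\cF_i\subseteq2^{Q_i}$ of acceptance sets for each agent $i$.
\end{itemize}
A \emph{run} on $\mu$ is a family of maps $\rho_i:\Xi_i\to Q_i$ such that
$(\rho_i(\emptyset))_i\in Q_0$ and, for each event $e$ with letter $a$, the
relation $\Delta_a$ relates $(\rho_i(e_i^-))_{i\in\Ids(e)}$ to
$(\rho_i(e_i^+))_{i\in\Ids(e)}$. It is \emph{accepting} if each $\rho_i$ visits
each set in $\cF_i$ infinitely often. The language $L(\cD)$ consists of the fair
words $w$ with an accepting run on $\mu^w$.

The \emph{global automaton} of $\cD$ has the states $\prod_iQ_i$. On a letter
$a$, it applies $\Delta_a$ to the participants and leaves the other components
unchanged. It is an ordinary generalized nondeterministic B\"uchi automaton
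(GNBA), and the fair words that it accepts are those of $L(\cD)$.

This is the asynchronous model of~\cite{Zie,GP}, and it differs slightly from
that of~\cite{Ramos}. We do not require $Q_0$ to be a product, since this would
exclude even $\gf{1}{p}\vee\gf{2}{q}$. We also check communication formulas only
on transitions. Condition (LC) of~\cite{Ramos} checks them at all global states,
which is too strong: $\comm{j}{\varphi}$ stays true for an idle agent while $j$
moves on and falsifies $\varphi$.

The local formulas are handled by the usual tableau~\cite{VW,Ramos}. Given
$\alpha$, the states of agent $i$ in the DNBA $\cT$ are the $2^{\ell_i}$ sets $B$
of its basic subformulas. We write $B\models\varphi$ if $\varphi$ evaluates to
true when exactly the basic formulas in $B$ are true. A tuple is initial if it
contains no since formula and no communication formula. A transition on $a$ from
$(B_i)$ to $(B_i')$ must satisfy, for all $i\in\Ids(a)$ and all basic subformulas
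of $i$:
\begin{align*}
p\in B_i&\iff p\in a_i,\\
\varphi\until\psi\in B_i&\iff B_i'\models\psi\vee(\varphi\wedge(\varphi\until\psi)),\\
\varphi\since\psi\in B_i'&\iff B_i\models\psi\vee(\varphi\wedge(\varphi\since\psi)),\\
\comm{j}{\varphi}\in B_i'&\iff j\in\Ids(a)\text{ and }B_j'\models\varphi.
\end{align*}
Each $\varphi\until\psi$ contributes the acceptance set
$\{B\mid\varphi\until\psi\notin B\text{ or }B\models\psi\}$.

\begin{lemma}\label{lem:tab}
On every structure, $\cT$ has exactly one accepting run. It assigns to each local
state the basic subformulas that are true there.
\end{lemma}
\begin{proof}
By the semantics, this assignment is an accepting run. Conversely, we show that
an accepting run evaluates each subformula correctly, by structural induction for
all agents at once. Propositions and communication formulas are fixed by the
transition and initial conditions. For since, use induction along $\Xi_i$. If
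$\varphi\until\psi$ is true at $x$, it belongs to $\rho_i(x)$ by backward
induction from a witness. Suppose that it belongs to $\rho_i(x)$ but is false at
$x$. At the next local state, $\psi$ is then false, $\varphi$ is true, and
$\varphi\until\psi$ is again false but assigned by the run. This repeats forever,
contradicting acceptance.
\end{proof}

We now turn to global states. Fix a structure and a marking $P$. The
\emph{forcing graph} has the vertices $\Ev\cup\{s\}$, where $s$ is a new vertex.
Each local state $x\in\Xi_i$ has two ends. Its \emph{lower end} is $\last(x)$, or
$s$ if $x=\emptyset$, and its \emph{upper end} is the event that leaves it. The
state $x$ contributes a \emph{backward edge} from its upper to its lower end. If
$x\in P_i$, it also contributes a \emph{forward edge} in the opposite direction.
Every vertex has finite degree and reaches $s$. We regard $s$ as \emph{lying in}
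every global state, and we call a vertex \emph{blocked} if it lies in no clear
state. In particular, $s$ is blocked iff every global state hits $P$.

A \emph{weighting} is a family of maps $\wt_i:\Xi_i\to\mathbb Z$ such that
$\wt_i(x)>0$ only if $x\in P_i$. Its \emph{gains} are
$$
\gain(s)=\sum_{i\in\Id}\wt_i(\emptyset),\qquad
\gain(e)=\sum_{i\in\Ids(e)}\bigl(\wt_i(e_i^+)-\wt_i(e_i^-)\bigr).
$$

\begin{lemma}\label{lem:flow}
For a vertex $z$, the following are equivalent:
\begin{enumerate}
\item $z$ is blocked;
\item the forcing graph has an infinite simple path starting at $z$;
\item some weighting with values in $\{-1,0,1\}$ has gain $1$ at $z$ and gain $0$
elsewhere;
\item some weighting has positive gain at $z$ and non-negative gain elsewhere.
\end{enumerate}
\end{lemma}
\begin{proof}
($1\Rightarrow2$) Suppose that the set of vertices reachable from $z$ is finite,
and write it as $\xi\cup\{s\}$. It is closed under backward edges, so $\xi$ is a
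global state. The lower end of $\xi|_i$ belongs to this set and its upper end does
not, so $\xi|_i\notin P_i$. Thus $\xi$ is clear and $z$ is not blocked. Hence a
blocked vertex reaches infinitely many vertices, and K\"onig's lemma gives the
path.

($2\Rightarrow3$) Give a local state the weight $1$ if the path uses its forward
edge, $-1$ if the path uses its backward edge, and $0$ otherwise. A simple path
does not use both edges. The gain of a vertex is the number of edges of the path
that leave it, minus the number that enter it.

($3\Rightarrow4$) This is immediate.

($4\Rightarrow1$) For every global state $\xi$, telescoping along each agent gives
$$
\sum_{i\in\Id}\wt_i(\xi|_i)=\gain(s)+\sum_{e\in\xi}\gain(e).
$$
If $z$ lies in $\xi$, the right side is positive. So some $\wt_i(\xi|_i)$ is
positive, and $\xi$ hits $P$.
\end{proof}

\begin{example}
\rm Take three agents and the invariant $\Box(\gf{1}{\neg p}\vee\gf{2}{\neg q})$.
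The first event $e$ of agent $1$ is shared with agent $3$, and $p$ holds only
before $e$. The next event $f$ of agent $3$ is the first event of agent $2$, and
$q$ holds only after $f$. The invariant holds because $e<f$. The path goes from
$s$ forward to $f$, backward to $e$, and then forward along agent $1$ forever.
The corresponding weights are
$$
(0,1,0)\xrightarrow{\;e\;}(1,1,-1)\xrightarrow{\;f\;}(1,0,0).
$$
Agent $3$ does not occur in the formula, but it carries the weight $-1$ that
records the causal link.
\end{example}

Condition~3 of Lemma~\ref{lem:flow} can be checked one event at a time, by the
participants alone. This gives our first translation.

\begin{theorem}\label{thm:inv}
Let $\alpha=\alpha_0\wedge\Box\delta_1\wedge\dots\wedge\Box\delta_k$, where
$\alpha_0$ is anchored and each $\delta_c$ is a disjunction of formulas of the
form $\gf{i}{\varphi}$. Then $L(\alpha)$ is the language of a DNBA in which agent
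$i$ has at most $2^{\ell_i}3^k$ states. If $\alpha_0$ is absent and all local
formulas are propositional, then $3^k$ states per agent suffice, with no
acceptance sets.
\end{theorem}
\begin{proof}
Write $\delta_c$ as $\bigvee_{i\in\Id}\gf{i}{\varphi_{c,i}}$, using $\bot$ for
absent agents. Agent $i$ stores a state $B_i$ of $\cT$ and, for each $c$, a weight
in $\{-1,0,1\}$. To the conditions of $\cT$ we add the following. The initial
tuple makes $\alpha_0$ true, and its $c$-th weights sum to $1$. Each transition
preserves the sum of the $c$-th weights of its participants. A participant may
leave a state with $c$-th weight $1$ only if $B_i\models\varphi_{c,i}$.

By Lemma~\ref{lem:tab}, an accepting run exists iff $\alpha_0$ holds initially and,
for each $c$, the marking given by the $\varphi_{c,i}$ satisfies condition~3 of
Lemma~\ref{lem:flow} at $s$. By that lemma, the latter says that $\Box\delta_c$
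holds initially. In the propositional case $\varphi_{c,i}$ can be evaluated on the
letter, so $\cT$ is not needed.
\end{proof}

For nested boxes, the agents must compute $P^*$. Weights will show that the states
declared to be in $P^*$ are so. For the other states, the agents exhibit an
increasing sequence of clear states, which divides the execution into phases.
They can count phases only modulo a constant, so we use circulating tokens to keep
their counts together.

We define a DNBA $\cC$, whose letters tell each participant $i$ whether the state
that it leaves is in $P_i$. The initial tuple puts all agents in one of two modes,
which they keep. In the \emph{first mode}, they check condition~3 of
Lemma~\ref{lem:flow} at $s$, with three states each. In the \emph{second mode},
they enforce the following rules.
\begin{description}
\item[(Teams)] The initial tuple selects a set $W\subseteq\Id$ and a permutation
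$\sigma$ of $W$. The cycles of $\sigma$ are the \emph{teams}, and the least member
of a team is its \emph{leader}. Each agent remembers whether it is in $W$ and, if
so, its leader and its image under $\sigma$.

\item[(Phases)] Every agent starts in phase $0$. At an event, a participant $i$
keeps its phase or \emph{advances}, and it may advance only if the state that it
leaves is not in $P_i$. An agent in $W$ advances from $t$ to $t+1$, and must do so
infinitely often. Any other agent advances exactly once, from $0$ to $\infty$. An
agent stores only the \emph{tag} of its phase. The tags of $0$ and $\infty$ are
$0$ and $\infty$, and the tag of any other $t$ is the pair
$(\text{leader},\,t\bmod3)$. After each event, all its participants must have the
same tag. For a participant, the event counts as part of the phase that it is in
after the event.

\item[(Tokens)] Each team has one token, which is initially held by the leader and
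addressed to the leader. The token can be handled only at an event in which its
holder takes part and whose tag names its leader. There, it may be handed to any
participant. If the resulting holder $i$ is the addressee, then $i$ may also
\emph{serve} the token, which changes the address to $\sigma(i)$. There is at most
one service per event. Every agent in $W$ must serve exactly once in each of its
phases $t\ge1$, and keeps one bit to check this.

\item[(Weights)] The agents guess a weighting with values in $\{-n,\dots,n\}$,
with $\gain(s)=0$ and all gains non-negative. The gain must be positive at each
event at which all participants advance to $\infty$.
\end{description}
Each agent has two acceptance sets, indexed by $b\in\{0,1\}$. Set $b$ consists of
the states of the first mode, the states with tag $\infty$, and the states with
tag $(\text{leader},b)$. These enforce the required advances. All other rules are
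conditions on initial tuples and transitions. The number of states of an agent is
at most
$$
3+(n^2+1)\cdot5\cdot2\cdot(n+1)(2n+1)\le123\,n^4 .
$$
Let $O_i$ consist of the states of agent $i$ that are in the first mode or have
tag $\infty$.

\begin{lemma}\label{lem:sound}
In every accepting run of $\cC$, we have $\rho_i(x)\in O_i$ iff $x\in P_i^*$.
\end{lemma}
\begin{proof}
In the first mode there is no clear state, by Lemma~\ref{lem:flow}, so
$P_i^*=\Xi_i$. Consider a run in the second mode.

We claim that any two participants $i,j$ of an event $e$ assign the same phase to
it. This is evident if their tag is $0$ or $\infty$. Otherwise they are in one
team, and their phases $t,t'\ge1$ are congruent modulo $3$. For $m\ge1$, let
$\srv(i,m)$ be the event at which $i$ serves in its phase $m$. This is its $m$-th
service. The token passes only through shared events, so the services of the team
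form a strictly increasing causal chain. Along this chain the members serve in
cyclic order, starting with the leader. Hence $\srv(i,m)<\srv(j,m+1)$. If
$t'\ge t+3$, then
$$
e<_i\srv(i,t+1)<\srv(j,t+2)<_j e,
$$
which is impossible. By symmetry, $t=t'$.

So each event has a well-defined phase, and phases are monotone along $\le$. For
finite $t$, let $\xi^t$ be the set of events of phase at most $t$. This set is
down-closed, and it is finite because every agent eventually passes phase $t$.
Agent $i$ advances when it leaves $\xi^t|_i$, so $\xi^t$ is clear. A local state of
$i$ in phase $t$ is included in $\xi^t$, and is therefore not in $P^*_i$.

Now let $x\in\Xi_i$ be in phase $\infty$, and let $e\le\last(x)$ be a minimal event
of phase $\infty$. All participants of $e$ advance to $\infty$ at $e$, so
$\gain(e)>0$ and $e$ is blocked, by Lemma~\ref{lem:flow}. Every global state that
includes $x$ contains $e$. Hence $x\in P_i^*$.
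\end{proof}

\begin{lemma}\label{lem:complete}
The automaton $\cC$ has an accepting run on every structure with every marking.
\end{lemma}
\begin{proof}
If there is no clear state, use the first mode and Lemma~\ref{lem:flow}. Otherwise
let $M$ be the union of all clear states. It is down-closed, and each of its finite
subsets is included in a clear state. Put $W=\{i\mid\Ev_i\subseteq M\}$. Agents
outside $W$ have finitely many events in $M$. Join two agents of $W$ if they share
infinitely many events, and choose $\sigma$ so that the teams are the connected
components of this graph.

Only finitely many events of $M$ have a participant outside $W$, or participants
in two different teams. Choose a clear state $\xi^0$ containing all of them. The
participants of any event in $M\setminus\xi^0$ then belong to a single team.

Suppose that $\xi^{t-1}$ has been chosen, and contains all the events at which
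tokens have been handled so far. Each team is connected by pairs of agents that
meet infinitely often. So we can route its token along a finite causal chain of
events outside $\xi^{t-1}$, in such a way that each member serves once, in the
order given by $\sigma$ from the leader. These events belong to $M$. Choose a clear
state $\xi^t\supseteq\xi^{t-1}$ that contains the chains of all teams.

Every agent in $W$ has an event in each $\xi^t\setminus\xi^{t-1}$, so
$\bigcup_t\xi^t=M$. Give an event of $M$ the least phase $t$ such that it belongs
to $\xi^t$, and give the other events phase $\infty$. Agents in $W$ then pass
through all finite phases in order, and the others go from $0$ to $\infty$. An
agent $i$ that advances from phase $t$ leaves the state $\xi^t|_i$, which is not in
$P_i$. Tags agree by the choice of $\xi^0$. Thus the rules for phases and tokens
hold.

The events at which all participants advance to $\infty$ are the minimal events of
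$\Ev\setminus M$. They have pairwise disjoint sets of participants, so there are at
most $n$ of them. Each is blocked, and so has a weighting as in condition~3 of
Lemma~\ref{lem:flow}. The sum of these weightings satisfies the last rule.
\end{proof}

We can now assemble the automaton $\cD_\alpha$ of a clausal formula $\alpha$. It
runs $\cT$ and, for each distinct box $\beta$ of $\alpha$, three further
components. These define a marking $R^\beta$, membership in which can be read off
the automaton state of the agent concerned. We describe them from the innermost
boxes outwards. Write
$\beta=\Box(\delta\vee\neg\beta_1\vee\dots\vee\neg\beta_r)$, where $\delta$
collects the disjuncts that are not negated boxes.
\begin{enumerate}
\item There is a copy of $\cC$, run on the following marking $P$. A local state of
$i$ is in $P_i$ if its $\cT$-component satisfies $\varphi$ for some disjunct
$\gf{i}{\varphi}$ of $\delta$, or if it is in $R_i^{\beta'}$ for some box $\beta'$
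that is a disjunct of $\delta$.
\item For each $l\le r$, agent $i$ guesses initially whether it will ever be in a
state of $R_i^{\beta_l}$ while this copy of $\cC$ is outside $O_i$. It checks the
guess with three states: \emph{never}, \emph{not yet} and \emph{seen}. In
\emph{never}, it has no transition out of such a state. It moves from \emph{not
yet} to \emph{seen} exactly when it leaves one. An acceptance set forbids staying
in \emph{not yet} forever.
\item All agents keep a constant bit $c_\beta$. The initial tuple must set it to
$1$ iff, for some $l$, all agents guess \emph{never}.
\end{enumerate}
A local state of $i$ is in $R_i^\beta$ if $c_\beta=1$ or this copy of $\cC$ is in
$O_i$. Finally, the initial tuple must make $\alpha$ true. For this purpose,
$\gf{i}{\varphi}$ is evaluated on the $\cT$-component of $i$, and a box $\beta$ is
true iff $\emptyset\in R_i^\beta$ for some $i$.

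\begin{theorem}\label{thm:main}
For every clausal formula $\alpha$ over $n$ agents, $L(\cD_\alpha)=L(\alpha)$, and
agent $i$ has at most $2^{\ell_i}(4n)^{4g(\alpha)}$ states in $\cD_\alpha$.
\end{theorem}
\begin{proof}
Disregard, for the moment, the requirement that the initial tuple make $\alpha$
true. Then every structure has an accepting run. Indeed, take the run of $\cT$ and
add the components of the boxes from the inside out, using
Lemma~\ref{lem:complete} and correct guesses.

Consider any accepting run. Its $\cT$-component is correct by Lemma~\ref{lem:tab}.
We show by induction that $R^\beta$ is persistent and represents $\beta$. By the
induction hypothesis, $P$ represents $\delta$. By Lemma~\ref{lem:sound}, the copy
of $\cC$ computes $P^*$. The guesses in item~2 are therefore correct answers to
whether $R_i^{\beta_l}\setminus P_i^*$ is empty. So $R^\beta$ is the marking given
by Lemma~\ref{lem:box}.

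It follows that the initial tuple of an accepting run makes $\alpha$ true iff the
structure is a model of $\alpha$. This proves $L(\cD_\alpha)=L(\alpha)$. A box with
$r$ negated disjuncts multiplies the number of states of an agent by at most
$2\cdot123\,n^4\cdot3^r\le(4n)^{4(1+r)}$, which gives the bound.
\end{proof}

The case $g(\alpha)=0$ is the translation of anchored formulas. For the whole
logic, Lemma~\ref{lem:clausal} gives the following.

\begin{corollary}\label{cor:all}
For every global formula $\alpha$ over $n$ agents, $L(\alpha)$ is the language of a
DNBA with $(2n)^{2^{O(|\alpha|)}}$ states per agent.
\end{corollary}

By \emph{model checking} we mean deciding whether
$L(\mathcal S)\subseteq L(\alpha)$, for a DNBA $\mathcal S$ whose local states,
transitions, initial tuples and acceptance sets are listed explicitly.

\begin{corollary}\label{cor:pspace}
Satisfiability and model checking of clausal formulas are PSPACE-complete, with the
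signature part of the input and no bound on the nesting of $\Box$.
\end{corollary}
\begin{proof}
The negation of a clausal formula is clausal. So both problems reduce to testing
whether a fair word is accepted, by the global automaton of $\cD_\alpha$ or by the
product of those of $\mathcal S$ and $\cD_{\neg\alpha}$. Letters and global states
take polynomially many bits. There are polynomially many acceptance sets, and
initial tuples, transitions and membership in acceptance sets can be tested in
polynomial time. We guess, one step at a time, a reachable cycle that meets all
acceptance sets and involves all agents, and apply Savitch's theorem. With one
agent, the problems include LTL satisfiability and model checking, which are
PSPACE-hard~\cite{SC}.
\end{proof}

\section{Lower Bounds}\label{sec:low}

Throughout this section $n\ge2$. A GNBA \emph{for} $\alpha$ is one whose accepted
fair words are exactly those of $L(\alpha)$. Lower bounds for these sequential
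automata apply, in particular, to the global automaton of a DNBA. We use the
standard fooling set argument.

\begin{lemma}\label{lem:fool}
For $X$ in a finite set $\mathcal X$, let $u_X$ be a finite word and $v_X$ a fair
word with $u_Xv_X\in L(\alpha)$. Suppose that, for $X\neq Y$, at least one of
$u_Xv_Y$ and $u_Yv_X$ is outside $L(\alpha)$. Then every GNBA for $\alpha$ has at
least $|\mathcal X|$ states.
\end{lemma}
\begin{proof}
Fix an accepting run on each $u_Xv_X$. If two of these runs were in the same state
after $u_X$ and $u_Y$, then both mixed words would be fair and accepted.
\end{proof}

Consider the conjunction of $k$ invariant clauses
$$
\gamma_{n,k}=\bigwedge_{c=1}^k\Box\bigvee_{i=1}^n\gf{i}{p_i^c}.
$$
Let $T_n$ be the number of vectors in $\{-1,0,1\}^n$ with sum $1$. This is a
trinomial coefficient, with $T_n\le3^{n-1}$ and $T_n=\Theta(3^n/\sqrt n)$. In the
automaton of Theorem~\ref{thm:inv}, the weights of each clause always sum to $1$.
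Restricted to such tuples, its global automaton has $T_n^k$ states.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item The least number of states of a GNBA for $\gamma_{n,1}$ is exactly $T_n$.
\item For every $k\ge1$, the least number of states of a GNBA for $\gamma_{n,k}$
lies between $2^{(n-1)k}$ and $T_n^k\le3^{(n-1)k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Only the lower bounds remain. By Lemma~\ref{lem:flow}, a clause holds iff $s$
reaches infinitely many vertices in its forcing graph.

1.~There are $T_n$ pairs of disjoint sets of agents $I=\{i_0<\dots<i_r\}$ and
$J=\{j_1<\dots<j_r\}$, where $r\ge0$. Write $[K;H]$ for the letter with
participants $K$ in which $p_i^1$ is true exactly for $i\in H$. For
$H\subseteq\Id$, let $\theta_H=[\{1\};H\cap\{1\}]\cdots[\{n\};H\cap\{n\}]$. Put
\begin{align*}
u_{I,J}&=[\{j_1,i_1\};\emptyset]\cdots[\{j_r,i_r\};\emptyset]\;\theta_I,\\
v_{I,J}&=\theta_I\;[\{i_0,j_1\};\{i_0\}]\cdots[\{i_{r-1},j_r\};\{i_{r-1}\}]\;
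(\theta_{\{i_r\}})^\omega .
\end{align*}
Consider $u_{I,J}v_{I',J'}$, with primes on the elements and parameters of the
second pair. Let $f_l$ and $f_l'$ be the shared events of the prefix and of the
suffix. Let $e_i$ and $e_i'$ be the events of agent $i$ in the adjacent blocks
$\theta_I$ and $\theta_{I'}$. The forward edges are
$$
s\to e_{i_0},\qquad f_l\to e_{i_l},\qquad e_i\to e_i'\ \ (i\in I'),\qquad
e'_{i'_{l-1}}\to f'_l,
$$
together with an infinite chain along agent $i'_{r'}$ that starts at
$e'_{i'_{r'}}$.

An infinite simple path from $s$ has no choices. It first goes to $e_{i_0}$. Having
entered $e_i$ by a forward edge, it can continue only if $i\in I'$. If
$i=i'_{r'}$, it follows the infinite chain. If $i=i'_{l-1}$ with $l\le r'$, it goes
through $e_i'$, $f'_l$ and $e'_{j'_l}$ to $e_{j'_l}$. From there it must go
backward to some $f_m$, and then forward to $e_{i_m}$. This last vertex is new only
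if $j'_l=j_m$.

Hence the word is in $L(\gamma_{n,1})$ iff the following walk, started at $i=i_0$,
succeeds. At $i$, it fails if $i\notin I'$, and succeeds if $i=i'_{r'}$. If
$i=i'_{l-1}$ with $l\le r'$, it fails if $j'_l\notin J$, and moves to $i_m$ if
$j'_l=j_m$.

The walk succeeds when $(I,J)=(I',J')$. Suppose that the walks for both mixed words
succeed. Then $i_0\in I'$ and $i'_0\in I$, so $i_0=i_0'$. Assume inductively that
the two pairs agree on $i_0,\dots,i_l$ and on $j_1,\dots,j_l$. Both walks then
reach $i_l$. If $l<r'$, then $j'_{l+1}\in J\setminus\{j_1,\dots,j_l\}$, so $l<r$
and $j_{l+1}\le j'_{l+1}$. By symmetry, either $l=r=r'$ or $j_{l+1}=j'_{l+1}$. In
the latter case, the next steps give $i_{l+1}\in I'$ and $i'_{l+1}\in I$. Both
exceed $i_l$, so they are equal. Thus $(I,J)=(I',J')$, and Lemma~\ref{lem:fool}
applies.

2.~Let $U=\{1,\dots,k\}\times\{1,\dots,n-1\}$. For $X,Y\subseteq U$, let $u_X$
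consist of events $e_1,\dots,e_n$, where $\Ids(e_t)=\{t,\dots,n\}$. Let $v_Y$
consist of events $f_1,\dots,f_n$, where $\Ids(f_t)=\{1,\dots,t\}$, followed by
infinitely many events shared by all agents. All propositions are true in all
letters, with two exceptions for each $1\le t<n$. In the letter of $e_{t+1}$, each
$p_i^c$ is true iff $(c,t)\in X$. In the letter of $f_{t+1}$, each $p_i^c$ with
$i\le t$ is true iff $(c,t)\notin Y$.

In $u_Xv_Y$, the forcing graph of clause $c$ is a ladder. It has an edge
$s\to e_1$, edges in both directions between $e_t$ and $f_t$ (from agent $t$), and
an infinite chain from $f_n$. The only other forward edges are $e_t\to e_{t+1}$,
present iff $(c,t)\in X$, and $f_t\to f_{t+1}$, present iff $(c,t)\notin Y$. So
clause $c$ holds iff one of these two edges is present for each $t$. Therefore
$u_Xv_Y\in L(\gamma_{n,k})$ iff $Y\subseteq X$, and Lemma~\ref{lem:fool} gives
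$2^{|U|}$ states.
\end{proof}

Since $T_5=45>2^5$, two states per agent are not enough for one clause over five
agents. We show next that no constant is enough once $\Box$ is nested. The formula
$$
\kappa_n=\Box\Bigl(\bigvee_{i=1}^n\gf{i}{p_i}\ \vee\
\neg\Box\bigvee_{i=1}^n\gf{i}{\mathsf Y\top}\Bigr)
$$
is clausal, with $g(\kappa_n)=3$ and $\ell_i=2$. Its inner box holds exactly at the
non-empty global states. So $\kappa_n$ says that every event is blocked, for the
marking given by the $p_i$.

\begin{theorem}\label{thm:nested}
In every DNBA with language $L(\kappa_n)$, some agent has at least
$\frac12\lfloor n/2\rfloor^{1/8}$ states. Hence the optimal number of states per
agent is $n^{\Theta(1)}$.
\end{theorem}
\begin{proof}
Let $h=\lfloor n/2\rfloor$. For a permutation $\pi$ of $\{1,\dots,h\}$, define a
structure $\mu_\pi$ as follows. For $l\le h$, agents $l$ and $h+l$ share their
first event $e_l$, and agents $l$ and $h+\pi(l)$ share their second event $f_l$.
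All other events are private. The marked states are the state of each agent
$l\le h$ between $e_l$ and $f_l$, all later states of agent $1$, and, if $n$ is
odd, all non-initial states of agent $n$. The events of this spare agent are then
blocked.

The forcing graph contains the paths $e_l\to f_l\to e_{\pi(l)}$ and an infinite
chain from $f_1$. Every event of the first $2h$ agents reaches some $e_l$. So if
$\pi$ is a single cycle, all events are blocked. If $\pi$ has a cycle $C$ that
avoids $1$, then $\{e_l,f_l\mid l\in C\}$ is a non-empty clear state. Thus
$\mu_\pi$ is a model of $\kappa_n$ iff $\pi$ is a single cycle.

Suppose that each agent has at most $q$ states. For each of the $(h-1)!$ single
cycles, fix an accepting run, and record the states of the first $2h$ agents just
before and just after their second events. Some record is shared by at least
$(h-1)!/q^{4h}$ cycles. Let $\rho$ be one of the runs with this record. Define an
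$h\times h$ matrix $A$ of zeros and ones. Put $A_{lm}=1$ iff the recorded states of
agents $l$ and $h+m$ form a transition on the letter with these two participants in
which $p_l$ is true and $p_{h+m}$ is false. Every cycle $\pi$ with the chosen
record satisfies $\prod_lA_{l,\pi(l)}=1$.

Conversely, let $\pi$ be any permutation with $\prod_lA_{l,\pi(l)}=1$. The sequence
of valuations of each agent does not depend on $\pi$, and only the pairing of the
second events does. So the sequences of states in $\rho$ also form an accepting run
on $\mu_\pi$, and $\pi$ is a single cycle. All non-zero terms in the expansion of
$\det A$ therefore have the same sign. By Hadamard's inequality,
$$
\frac{(h-1)!}{q^{4h}}\le|\det A|\le h^{h/2}.
$$
As $(h-1)!\ge(h/2\mathrm e)^h$, we obtain $q^4\ge\sqrt h/(2\mathrm e)$, and so
$q\ge h^{1/8}/2$. The polynomial upper bound is Theorem~\ref{thm:main}.
\end{proof}

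Finally, the second exponential in Corollary~\ref{cor:all} is necessary. As
in~\cite{Wal}, the reason is that a global operator can compare values held by
independent agents.

\begin{theorem}\label{thm:double}
For each $m\ge1$, there is an anchored formula $\delta_m$ over two agents, of length
$O(m)$ and without temporal operators, such that every GNBA for $\Box\delta_m$ has
at least $2^{2^m}$ states.
\end{theorem}
\begin{proof}
Take
$$
\delta_m=\gf{1}{\neg p_0}\vee\gf{2}{\neg q_0}\vee
\bigvee_{b=1}^m\neg\bigl(\gf{1}{p_b}\Leftrightarrow\gf{2}{q_b}\bigr).
$$
For $X\subseteq\{0,1\}^m$, let $u_X$ be a sequence of private events of agent $1$
in which $p_0$ is true and $(p_1,\dots,p_m)$ runs through $X$. Let $v_X$ start with
private events of agent $2$ in which $q_0$ is true and $(q_1,\dots,q_m)$ runs
through the complement of $X$. It continues with alternating private events of the
two agents, in which all propositions are false. No event is shared, so any two
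local states of the two agents form a global state. Hence
$u_Xv_Y\in L(\Box\delta_m)$ iff $X\subseteq Y$, and Lemma~\ref{lem:fool} applies.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

Distributed B\"uchi automata can capture DTL without the restriction to anchored
formulas. Beyond the tableau for the local formulas, each agent needs a constant
number of bits per invariant clause, and $O(\log n)$ bits per occurrence of $\Box$
in a nested clausal formula. Neither order of growth in $n$ can be improved in
general.

Two quantitative gaps remain. For $k\ge2$ clauses and $n\ge3$ agents, the minimum
size of a sequential automaton is determined only between $2^{(n-1)k}$ and $T_n^k$.
For $\kappa_n$, the optimal exponent of $n$ is unknown. We have not considered a
global until operator, for which the results of~\cite{Wal} suggest that no
elementary translation exists.

\end{document}
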